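# When Can Linear Transformers Beat Ridge? A Logarithmic Depth Threshold for Overparameterized In-Context Regression with Symmetric Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is the usual benchmark for in-context linear regression. Under non-Gaussian label noise, its optimality is guaranteed only among rules linear in the labels, and deep linear-attention transformers are not such rules. We determine the depth at which they can improve on it. We study attention-only, non-causal models of arbitrary width, with dimension $d$ proportional to the context length $n$. Task vectors are Gaussian. Feature coordinates and noises are independent and symmetric with all moments finite, and the noise magnitude is not constant. First, no model of depth at most $(1-\delta)\log_3 d$ has lower limiting risk than ridge tuned to each task's own noise level. For sub-Gaussian data this holds up to depth $\log_3 d-O(1)$. Second, suppose that features and noise are sub-Gaussian but not Gaussian, that the noise level is bounded, and that $d/n$ is a large constant. Then an exponentially wide model of depth $\log_3 d+O(1)$ beats ridge by a constant margin. In that regime the critical depth is thus located to within a bounded number of layers. The lower bound rests on an approximate Gaussian integration-by-parts formula for polynomials of a non-Gaussian Gram matrix, valid for sub-Gaussian data up to degree proportional to $n$.

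## 1 Introduction

Transformers can solve regression problems from demonstrations supplied in the prompt, and linear attention is the standard model for explaining how (Von Oswald et al., 2023; Ahn et al., 2023). Anonymous (2026) ask when such a model is nearly ridge-optimal. For one layer they quantify two shortfalls: the model adapts neither to the task's noise level nor to the realized feature covariance. Their analysis does not assume Gaussian data, and their strongest benchmark is ridge with an oracle choice of penalty for each task.

That generality raises a further question. As those authors note, ridge is then optimal among estimators linear in the labels. If a few demonstrations are badly corrupted and the rest are clean, an estimator that discounts the corrupted ones can do much better. A deep linear transformer is a high-degree polynomial in the labels, and trained ones use this nonlinearity to adapt to the noise *level* (Vladymyrov et al., 2024). Can they also adapt to the noise *shape*, or is oracle ridge the best they can do?

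A linear transformer sees the demonstrations only through their Gram matrix. For Gaussian features, rotational invariance removes the shape of the noise from this matrix. For other features the information can still be there. With Rademacher features and $d/n\to\gamma>1$, the span of the inputs typically contains no other sign vectors (Odlyzko, 1988), so the Gram matrix determines the demonstrations up to order and sign. Any obstruction must then come from the limits of the computation.

We show that such an obstruction exists and find the depth at which it ends. Both results assume Gaussian task vectors, independent symmetric feature coordinates and noises with all moments finite, and noise of non-constant magnitude.

- **Below depth $\log_3 d$, ridge cannot be beaten** (Section 4). At every aspect ratio, oracle ridge bounds the limiting risk of all models of depth at most $(1-\delta)\log_3 d$, whatever their width, number of heads, and weights. For sub-Gaussian data the bound extends to depth $\log_3 d-O(1)$.
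- **A bounded number of further layers can beat it** (Section 5). This holds for every pair of non-Gaussian sub-Gaussian feature and noise laws, provided that the noise level is bounded, the aspect ratio is a sufficiently large constant, and exponential width is allowed.

Section 6 combines the two bounds. In the regime where both apply, and for noise levels in a compact subset of $(0,\infty)$, adaptation to the noise level and to the covariance requires only bounded depth at any fixed accuracy. Adaptation to the noise shape requires $\log_3 d\pm O(1)$ layers.

## 2 Related Work

Linear transformers can run gradient-type algorithms (Von Oswald et al., 2023; Ahn et al., 2023), and richer transformers can select a ridge penalty in context (Bai et al., 2023). Vladymyrov et al. (2024) show that every layer of a linear transformer maintains an implicit weight vector. Gatmiry et al. (2024) prove depth lower bounds in terms of the condition number. These works concern how well least squares or ridge can be reached. We ask whether ridge can be surpassed.

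Closest to our question, Sun et al. (2025) show that stacks of linear attention cannot outperform linear predictors on nonlinear targets. Letey et al. (2026) show that a reduced linear-attention block extracts only the linear Hermite component of a nonlinear teacher. Our target is linear, so a restriction to linear predictors costs nothing, and the issue is how accurately the weight vector is estimated. It is well known that non-quadratic estimators help under non-Gaussian noise in high dimension (Bean et al., 2013; Barbier et al., 2019). Cheng et al. (2024) study such noise in context empirically.

Our first theorem is a low-degree estimation bound in the sense of Schramm & Wein (2022). Like Sohn & Wein (2025), we prove it by exhibiting a dual certificate. Low-degree bounds for related problems were obtained by Wein (2023), Kunisky et al. (2024), and Auddy & Yuan (2023), and polynomials of inner products were studied by Jones & Potechin (2022). We need a bound that reaches degree proportional to $n$ and gives the exact limiting risk. We are not aware of an earlier one for a non-Gaussian Gram matrix.

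Several ingredients are borrowed. Orthogonal expansions of unbiased estimators in exponential families appear in Abbey & David (1970). The cancellation that occurs when an expansion is written in terms of two-point functions is known in physics as the skeleton expansion (De Dominicis & Martin, 1964). Lemma B.1 is a complex-valued relative of Gaussian domination (Newman, 1975), proved by the site-removal induction familiar from zero-free regions (Scott & Sokal, 2005). The upper bound combines a FastICA-type map (Hyvärinen, 1999), the Kac–Rice counting formula (Azaïs & Wschebor, 2009), and a change of variable as in Barvinok's (2016) interpolation method.

## 3 Model and Background

A prompt consists of demonstrations $(x_i,y_i)_{i\le n}$ and a query $x_{n+1}$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $y=(y_i)_{i\le n}$. Put

$$\bar x_i=(1,x_i,y_i)\quad(i\le n),\qquad \bar x_{n+1}=(1,x_{n+1},0),\qquad S=\frac1n\sum_{i=1}^n\bar x_i\bar x_i^\top .$$

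**Model.** A linear transformer of depth $L$ embeds the tokens as $h_j^0=W_0\bar x_j$ and applies

$$h_j^{\ell+1}=h_j^\ell+\frac1n\sum_{k=1}^{H}\sum_{i=1}^{n}P_{\ell k}h_i^\ell\,\big(h_i^{\ell\top}Q_{\ell k}h_j^\ell\big),\qquad 0\le\ell<L. \tag{1}$$

Its prediction $\hat y$ is a linear functional of $h_{n+1}^L$. The width, the number of heads $H$, and all weights are unrestricted and may depend on $d$ and on the data distribution. The one-layer model of Anonymous (2026) and the deep models of Ahn et al. (2023) and Vladymyrov et al. (2024) are special cases.

**Assumption 3.1** (Data-generating process)**.**

1. $y_i=w^\top x_i+\sigma\epsilon_i$ and $x_i=z_i/\sqrt d$. The variables $w$, $\sigma$, $z_{ia}$, $\epsilon_i$ are mutually independent.
2. $w\sim\mathcal N(0,\tau^2I_d)$ with $\tau>0$. The task's noise level $\xi=\sigma^2>0$ has an arbitrary law.
3. The $z_{ia}$ are copies of a variable $z$, and the $\epsilon_i$ are copies of a variable $\epsilon$. Both are symmetric, with unit variance and all moments finite, and $\mathrm{Var}(\epsilon^2)>0$.
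4. These laws are fixed as $d,n\to\infty$ with $d/n\to\gamma\in(0,\infty)$.

This covers Rademacher, uniform, and Laplace features. It also covers contaminated Gaussian noise, in which a random fraction of the labels has a much larger variance.

**Excess prediction risk.** For a transformer $T$, let $\mathcal R(T)=\mathbb E(\hat y-w^\top x_{n+1})^2$, and let $\mathcal R(T\mid\xi)$ be the same quantity given the noise level. Let $\mathcal R_d^*(L)$ be the infimum of $\mathcal R(T)$ over all models of depth $L$. It is nonincreasing in $L$.

**Ridge benchmark.** Oracle ridge is $(X^\top X+\lambda I)^{-1}X^\top y$ with $\lambda=\xi/\tau^2$. Given $\xi$, its excess risk is $d^{-1}\xi\,\mathbb E\operatorname{Tr}(X^\top X+\lambda I)^{-1}$. With $\mu_\gamma$ the Marchenko–Pastur law, this converges to

$$\mathcal R_{\rm ridge}(\xi)=\xi\int\frac{d\mu_\gamma(s)}{s/\gamma+\lambda}.$$

We write $\mathcal R_{\rm ridge}=\mathbb E\,\mathcal R_{\rm ridge}(\xi)$.

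Depth enters through the following elementary correspondence. All proofs are in the appendices.

**Proposition 3.2** (Depth and degree)**.** *The prediction of a depth-$L$ model has the form $\hat w(S)^\top x_{n+1}+\hat w_0(S)$, where $\hat w$ and $\hat w_0$ are polynomials of degree at most $(3^L-1)/2$. Conversely, for every polynomial map $\hat w$ of degree at most $D\ge1$, some model of depth $\lceil\log_3D\rceil+2$ and width $e^{O(D\log d)}$ outputs $\hat w(S)^\top x_{n+1}$.*

The excess risk of such a prediction is $d^{-1}\mathbb E\|\hat w-w\|^2+\mathbb E\hat w_0^2$.

## 4 Ridge Optimality Below Logarithmic Depth

**Theorem 4.1** (Ridge lower bound)**.** *Under Assumption 3.1, fix $\delta\in(0,1)$ and let $T_d$ be linear transformers of depths $L_d\le(1-\delta)\log_3d$. Then*

$$\liminf_{d\to\infty}\mathcal R(T_d\mid\xi)\ge\mathcal R_{\rm ridge}(\xi)\quad\text{for every }\xi>0,\qquad\text{and}\qquad\liminf_{d\to\infty}\mathcal R_d^*(L_d)\ge\mathcal R_{\rm ridge}.$$

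*If $z$ and $\epsilon$ are sub-Gaussian, the same holds for $L_d\le\log_3d-C$, where $C$ depends only on their laws and on $\gamma$.*

Under Gaussian noise, ridge is optimal because its error is orthogonal to every function of the data. This orthogonality follows from Gaussian integration by parts. We show that the same identity nearly holds for non-Gaussian noise when it is tested only against polynomials of the Gram matrix.

For $K\ge1$, call a symmetric unit-variance variable $u$ *$K$-regular* if $\mathbb Eu^{2j}\le K^{2j}(2j-1)!!$ for all $j\ge1$, and $\mathrm{Var}(u^2)$ is either zero or at least $1/K$. Every symmetric unit-variance sub-Gaussian law is $K$-regular for large $K$.

**Proposition 4.2** (Integration by parts for Gram polynomials)**.** *There is an absolute constant $C_0$ with the following property. Let $z$ and $\epsilon$ be $K$-regular with $\mathrm{Var}(\epsilon^2)>0$, let $d\le Kn$, and let $D\le n/(2K)^{C_0}$. For each $a\le d$ there is a function $U_a$ of $(z_i,\epsilon_i)_{i\le n}$ with $\|U_a\|_{L^4}\le(2K)^{C_0}$ such that*

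$$\mathbb E\sum_{i=1}^nz_{ia}\Big(\frac{\partial f}{\partial\epsilon_i}-\epsilon_if\Big)=\mathbb E[U_af] \tag{2}$$

*for every polynomial $f$ of degree at most $D$ in the entries of $\sum_i(1,z_i,\epsilon_i)(1,z_i,\epsilon_i)^\top$.*

For Gaussian noise, (2) holds with $U_a=0$. For a smooth non-Gaussian density $q$ of finite Fisher information, ordinary integration by parts gives $U_a=-\sum_iz_{ia}\{(\log q)'(\epsilon_i)+\epsilon_i\}$. This is the difference between the true score and the least-squares score, and it has size $\sqrt n$. The proposition says that polynomials of degree up to a constant times $n$ detect only a part of size $O(1)$.

The proof views the Gram matrix as the sufficient statistic of an exponential family and expands the left side of (2) in the mean parameters. The terms are indexed by multigraphs. We bound them using a zero-free region whose size does not depend on $d$, and we show that every term with a vertex of degree two cancels.

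## 5 Beating Ridge at Logarithmic Depth

Let $Y=\tau N+\sigma\epsilon$ with $N\sim\mathcal N(0,1)$ independent of $(\sigma,\epsilon)$. This is the limiting law of a label. Let $\mathcal I(\xi)$ be its Fisher information for location given $\xi$. The Cramér–Rao inequality gives $\mathcal I(\xi)\ge1/(\tau^2+\xi)$, strictly unless $\epsilon$ is Gaussian.

**Theorem 5.1** (Adaptation to the noise shape)**.** *Under Assumption 3.1, suppose that $z$ and $\epsilon$ are sub-Gaussian, that $z$ is not Gaussian, and that $\xi$ is bounded. For every $J<\mathbb E\,\mathcal I(\xi)$ there is $\gamma_0$ such that, for each $\gamma\ge\gamma_0$ and some constant $C$,*

$$\limsup_{d\to\infty}\mathcal R_d^*\big(\lceil\log_3d+C\rceil\big)\le\tau^2-\frac{\tau^4J}{\gamma}.$$

*Width $e^{O(d\log d)}$ suffices.*

The null predictor has excess risk $\tau^2$. For ridge, Jensen's inequality gives

$$\mathcal R_{\rm ridge}(\xi)\ge\tau^2-\frac{\tau^4}{\gamma(\tau^2+\xi)}. \tag{3}$$

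The extra layers therefore replace the inverse variance of the labels by their Fisher information.

**Remark 5.2** (Size of the improvement)**.** Let $\epsilon$ be zero with probability $1-p$ and $\pm p^{-1/2}$ otherwise, with $0<p<1$, and let $\xi$ be constant. As $\xi\to\infty$, the value of $\epsilon$ can be read from $Y$, so $\mathcal I(\xi)\to\tau^{-2}$. For large $\xi$ and then large $\gamma$, the transformer's gain over the null predictor exceeds that of ridge by any prescribed factor.

The construction approximately recovers the individual demonstrations from their Gram matrix. They appear as the solutions of a nonlinear equation whose coefficients are linear in $S$. A Kac–Rice integral sums over these solutions with equal weights, and we approximate that integral by a polynomial of degree $O(d)$.

## 6 Noise-Level Adaptation versus Noise-Shape Adaptation

The value in Theorem 4.1 is attained. The next statement is routine polynomial approximation, included to complete the picture.

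**Proposition 6.1** (Attaining oracle ridge)**.** *Under Assumption 3.1, if $\xi$ lies in a compact subset of $(0,\infty)$ and $L_d\to\infty$, then $\limsup\mathcal R_d^*(L_d)\le\mathcal R_{\rm ridge}$.*

**Corollary 6.2** (Depth threshold)**.** *Under Assumption 3.1, let $z$ and $\epsilon$ be sub-Gaussian and both non-Gaussian, and let $\xi$ lie in a compact subset of $(0,\infty)$. For every sufficiently large $\gamma$ there are $C,\Delta>0$ such that*

$$\begin{aligned}\lim\mathcal R_d^*(L_d)&=\mathcal R_{\rm ridge}&&\text{if }L_d\to\infty\text{ and }L_d\le\log_3d-C,\\ \limsup\mathcal R_d^*(L_d)&\le\mathcal R_{\rm ridge}-\Delta&&\text{if }L_d\ge\log_3d+C.\end{aligned}$$

As depth grows, the optimal risk first falls to the oracle ridge risk. It stays there until depth $\log_3d-O(1)$, and it falls again within a bounded number of layers.

**Remark 6.3** (One tokenwise nonlinearity)**.** For constant $\xi$, the risk bound of Theorem 5.1 is also met by $X^\top g(y)$ for a suitable scalar polynomial $g$ applied entrywise (Appendix D). This is one linear-attention layer preceded by a nonlinearity on the labels. In the setting of Corollary 6.2, matching it with linear attention alone takes $\log_3d-O(1)$ layers at any width.

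## 7 Limitations and Future Work

The results are asymptotic, and the additive constants in the depth are not optimized. They concern the architecture (1). Causal masks, positional encodings, normalization, and feedforward blocks give access to more than the Gram matrix, and the lower bound does not apply to them.

Theorem 4.1 uses symmetric laws with independent coordinates. We do not treat skewed or correlated features. It also uses a Gaussian task prior, so it does not rule out gains from structure in $w$.

Theorem 5.1 shows that the lower bound is sharp, but it is not a practical construction. It needs exponential width and a large aspect ratio, and it says nothing about training. We leave open the range of aspect ratios for which the second drop occurs, and the depth required at polynomial width.

---

**Organization and notation.** Appendices A–D prove the results of Sections 3–6 in order. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{L^q}$ is a norm over the randomness. We use four standard facts.

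- **(F1) Marchenko–Pastur moments** (Bai & Silverstein, 2010). Let the entries of $\sqrt dX$ be i.i.d. and standardized, with each moment bounded uniformly in $d$. Then $d^{-1}\mathbb E\operatorname{Tr}\phi(X^\top X)\to\int\phi(s/\gamma)\,d\mu_\gamma(s)$ for continuous $\phi$ of polynomial growth. Taking high powers shows that every fixed moment of $\|X\|$ is at most $d^{o(1)}$.
- **(F2) Hypercontractivity** (Mossel et al., 2010, Section 3). Consider independent finite-dimensional spaces of centered variables, on each of which $\|\cdot\|_{L^4}\le B\|\cdot\|_{L^2}$. Let $f$ be a sum of products of at most $k$ variables taken from distinct spaces. Then $\|f\|_{L^4}\le(2\sqrt3B)^k\|f\|_{L^2}$.
- **(F3) Sub-Gaussian matrices** (Vershynin, 2018, Theorem 4.4.5). An $n\times k$ matrix with i.i.d. centered sub-Gaussian entries has norm at most $C(\sqrt n+\sqrt k+u)$ with probability at least $1-2e^{-u^2}$.
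- **(F4) Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). If $f$ is a function of independent blocks and $f^{(a)}$ does not depend on block $a$, then $\mathrm{Var}(f)\le\sum_a\mathbb E(f-f^{(a)})^2$.

## A Proofs for Section 3

*Proof of Proposition 3.2.* By induction $h_j^\ell=W_\ell\bar x_j$, where

$$W_{\ell+1}=W_\ell+\sum_kP_{\ell k}W_\ell SW_\ell^\top Q_{\ell k}W_\ell .$$

The degrees in $S$ satisfy $D_0=0$ and $D_{\ell+1}\le3D_\ell+1$, which gives the first claim.

For the converse, embed $\bar x_j$ together with blank channels. For any channels $\alpha,\beta,\kappa$, one head can write $(n^{-1}\sum_ih_{i\alpha}h_{i\beta})h_{j\kappa}$ into a blank channel of token $j$. Taking $\kappa$ to be the constant channel, the first layer copies every entry of $S$ to all tokens. If three channels are constant across tokens, the same operation forms their product. After $\lceil\log_3D\rceil$ more layers, all monomials of degree at most $D$ are available. One last layer multiplies them by the coordinates of the query, and the readout forms the required linear combination. There are $e^{O(D\log d)}$ monomials. ∎

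## B Proofs for Section 4

In Appendices B.1–B.3, $C$ denotes absolute constants.

Multiply each vector $(1,z_i,\epsilon_i)$ by an independent random sign. This changes neither the Gram matrix nor the operator in (2). By symmetry, the resulting vectors $u^{(1)},\dots,u^{(n)}$ are i.i.d. copies of a vector $u=(u_j)_{j\in V}$ with independent $K$-regular coordinates. Here $V=\{0,1,\dots,d,*\}$, the coordinate $u_0$ is a random sign, and $u_*$ is the noise.

Call $j$ *degenerate* if $u_j^2=1$ almost surely. The index $*$ is not degenerate. Let $\mathbb S$ be the space of complex symmetric matrices indexed by $V$ whose diagonal vanishes at degenerate indices. Let $\|\Theta\|_\diamond$ be the operator norm of the matrix $(|\Theta_{jk}|)$. This is a norm, and it is monotone in the moduli of the entries. For $\Theta\in\mathbb S$ put

$$Z(\Theta)=\mathbb E\,e^{u^\top\Theta u/2},\qquad M(\Theta)=\frac{\mathbb E[uu^\top e^{u^\top\Theta u/2}]}{Z(\Theta)}-I\in\mathbb S.$$

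Fix $a\in\{1,\dots,d\}$, write $\partial_*=\partial/\partial u_*$, and define

$$b(\Theta)=\frac{\mathbb E[u_a(\partial_*-u_*)e^{u^\top\Theta u/2}]}{Z(\Theta)}=\big[\Theta(I+M(\Theta))-M(\Theta)\big]_{*a}. \tag{4}$$

### B.1 A dimension-free zero-free region

**Lemma B.1.** *If $\|\Theta\|_\diamond<r_0:=1/(8K^2)$, then $Z(\Theta)\ne0$ and $\|I+M(\Theta)\|_\diamond\le8K^2$.*

*Proof.* Let $A=(|\Theta_{jk}|)$, and let $\chi_j$ be i.i.d. $\mathcal N(0,4K^2)$. Symmetry and regularity give

$$0\le\mathbb Eu_j^k\le\tfrac14\mathbb E\chi_j^k\qquad(k\ge1). \tag{5}$$

For $W\subseteq V$ and a multi-index $\alpha$ supported in $W$, set

$$Z_W(\alpha)=\mathbb E\big[u^\alpha e^{u_W^\top\Theta_Wu_W/2}\big],\qquad N_W(\alpha)=\mathbb E\big[\chi^\alpha e^{\chi_W^\top A_W\chi_W/2}\big].$$

We prove by induction on $|W|$ that $Z_W(0)\neq0$ and

$$\left|\frac{Z_W(\alpha)}{Z_W(0)}\right|\le\frac{N_W(\alpha)}{N_W(0)}\quad\text{for all }\alpha. \tag{6}$$

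The empty set is trivial. Take $j\in W$ and put $W'=W\setminus\{j\}$. Since $N_W(0)=\det(I-4K^2A_W)^{-1/2}$, Cramer's rule gives

$$\varrho:=\frac{N_W(0)}{N_{W'}(0)}=\big[(I-4K^2A_W)^{-1}\big]_{jj}^{1/2}\le2.$$

Expand the part of the exponential that involves $u_j$ into monomials. This is justified because every polynomial times $e^{\|A\|\|u\|^2/2}$ is integrable. With $\alpha'$ the restriction of $\alpha$ to $W'$, we obtain

$$Z_W(\alpha)=\sum_{k,\beta}c_{k\beta}\,\mathbb E[u_j^{\alpha_j+k}]\,Z_{W'}(\alpha'+\beta).$$

The only term with $k=0$ has $\beta=0$ and coefficient one. The same expansion holds for $N_W(\alpha)$, with coefficients at least $|c_{k\beta}|$.

For $\alpha=0$, (5) and the induction hypothesis give

$$|Z_W(0)/Z_{W'}(0)-1|\le(\varrho-1)/4\le1/4.$$

In particular $Z_W(0)\neq0$. For $\alpha\ne0$, choose $j$ with $\alpha_j\ge1$. Then (5) applies to every term, so

$$\left|\frac{Z_W(\alpha)}{Z_W(0)}\right|\le\frac43\left|\frac{Z_W(\alpha)}{Z_{W'}(0)}\right|\le\frac43\cdot\frac\varrho4\cdot\frac{N_W(\alpha)}{N_W(0)}.$$

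This proves (6). Taking $W=V$ and $|\alpha|=2$ shows that $I+M(\Theta)$ is dominated entrywise by $4K^2(I-4K^2A)^{-1}$, whose norm is at most $8K^2$. ∎

**Lemma B.2.** *The local inverse of $M$ at zero extends holomorphically to a $\|\cdot\|_\diamond$-ball of radius $r_2\ge(2K)^{-C}$. On that ball, $B:=b\circ M^{-1}$ satisfies $|B|\le9K^2$.*

*Proof.* On the ball of radius $r_0$, Lemma B.1 and (4) show that $M$ and $b$ are holomorphic and bounded by $9K^2$. We have $M(0)=0$. The derivative $\Lambda=M'(0)$ fixes the off-diagonal entries and multiplies $\Theta_{jj}$ by $\mathrm{Var}(u_j^2)/2$. Hence $\|\Lambda^{-1}\|\le2K$ as an operator on $(\mathbb S,\|\cdot\|_\diamond)$.

Cauchy's estimate gives $\|M'\|\le CK^4$ on the ball of radius $r_0/2$. The Schwarz lemma then gives $\|M'(\Theta)-\Lambda\|\le CK^6\|\Theta\|_\diamond$ there. Therefore

$$\Theta\mapsto\Theta-\Lambda^{-1}(M(\Theta)-\mu)$$

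is $\frac12$-Lipschitz on a closed ball of radius $r_1=1/(CK^7)$. It maps that ball into itself whenever $\|\mu\|_\diamond<r_2:=r_1/(4K)$. Its fixed point is a uniform limit of holomorphic functions of $\mu$, and it is the required inverse. ∎

### B.2 The expansion in mean parameters

Write the Taylor series of $B$ as $B(\mu)=\sum_GB_G\mu^G$. Here $G$ ranges over multigraphs on $V$, with loops allowed at nondegenerate vertices. An edge $e=\{j,l\}$ has multiplicity $G_e$, and $\mu^G=\prod_e\mu_e^{G_e}$. Put $G!=\prod_eG_e!$. Let $m=|G|$ be the number of edges, and let $k_j$ be the degree of $j$, with loops counted twice.

**Lemma B.3** (Size of the coefficients)**.** *For $m\ge1$,*

$$B_G^2\,G!\le(2K)^{Cm}\,\frac{\prod_jk_j!}{G!}.$$

*Proof.* Consider the polydisc with radii $(r_2/2)G_{jl}/\sqrt{k_jk_l}$ on the edges of $G$, with all other entries zero. Since $\sum_lG_{jl}\le k_j$, the Schur test with the vector $(\sqrt{k_j})$ shows that the polydisc lies in the ball of radius $r_2/2$. Cauchy's estimate gives

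$$|B_G|\le9K^2(2/r_2)^m\,\frac{\prod_jk_j^{k_j/2}}{\prod_eG_e^{G_e}}.$$

Now use $k!\le k^k\le e^kk!$ and $\sum_jk_j=2m$. ∎

**Lemma B.4** (Cancellation)**.** *If $B_G\ne0$, then $m\ge2$, the degrees $k_a$ and $k_*$ are odd, and every other degree is zero or at least four. In particular, at most $\lfloor(m-1)/2\rfloor$ vertices outside $\{a,*\}$ have positive degree.*

*Proof.* By (4), and because $\Lambda$ fixes off-diagonal entries, $B$ has no constant or linear term.

Changing the sign of $u_j$ conjugates $\Theta$ and $M$ by the same diagonal sign matrix. It changes the sign of $b$ exactly when $j\in\{a,*\}$. So $k_a$ and $k_*$ are odd, and all other degrees are even.

It remains to exclude $k_j=2$ for $j\notin\{a,*\}$. Fix a small $\mu$. Obtain $\mu_t$ by multiplying $\mu_{jl}$ by $t$ for $l\ne j$, and $\mu_{jj}$ by $t^2$. Then $B(\mu_t)=\sum_GB_G\mu^Gt^{k_j}$. It suffices to show that $B(\mu_t)=B(\mu_0)+O(t^3)$.

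Let $\Theta_t=M^{-1}(\mu_t)$. By independence, $M$ preserves the subspace of matrices whose $j$th row vanishes, and so does its local inverse. Thus the $j$th row of $\Theta_t$ is $O(t)$. Put $h=\sum_{l\ne j}(\Theta_t)_{jl}u_l$. Integrating over $u_j$ alone gives

$$\mathbb E_{u_j}e^{u_jh+(\Theta_t)_{jj}u_j^2/2}=c_t\big(1+h^2/2+O(t^3)\big)=c_t\big(e^{h^2/2}+O(t^3)\big),$$

where $c_t=1+O(t)$ is a scalar. These are equalities of Taylor coefficients in $t$ through order two. The coefficients are polynomials in the other coordinates, so the equalities may be differentiated in $u_*$ and integrated.

Define $\Theta_t'\in\mathbb S$ by setting the $j$th row and column of $\Theta_t$ to zero, adding the matrix of the quadratic form $h^2$, and dropping diagonal entries at degenerate indices. The last operation only multiplies the weight $e^{u^\top\Theta u/2}$ by a constant. The quantity $b$ and the entries of $M$ outside row and column $j$ depend only on the normalized weight with $u_j$ integrated out. Hence

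$$b(\Theta_t')=b(\Theta_t)+O(t^3),\qquad M(\Theta_t')=\mu_0+O(t^3).$$

It follows that $B(\mu_t)=B(M(\Theta_t'))+O(t^3)=B(\mu_0)+O(t^3)$.

Finally, the degrees outside $\{a,*\}$ sum to at most $2m-2$, which gives the vertex count. ∎

### B.3 Proof of Proposition 4.2

*Step 1: the certificate.* For an edge $e=\{j,l\}$ let $Y_e(u)=u_ju_l-\mathbf 1\{j=l\}$. These variables are centered and orthogonal, with variances at most $3K^4$. For $G$ with edges $e_1,\dots,e_m$ and $m\le n$, define

$$Y_G=\frac1{(n)_m}\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{s=1}^mY_{e_s}(u^{(i_s)}),\qquad(n)_m=\frac{n!}{(n-m)!}.$$

The $Y_G$ do not depend on the auxiliary signs. They are mutually orthogonal, and $\mathbb EY_G^2\le(3K^4)^mG!/(n)_m$. Set

$$U_a=\sum_{m=2}^DU_{a,m},\qquad U_{a,m}=n\sum_{|G|=m}B_GY_G .$$

*Step 2: the identity.* Let $f_\Theta=\exp(\sum_iu^{(i)\top}\Theta u^{(i)}/2)$. By independence across $i$, the left side of (2) at $f_\Theta$ equals $nZ(\Theta)^nb(\Theta)$. Also $\mathbb E[Y_Gf_\Theta]=Z(\Theta)^nM(\Theta)^G$, so

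$$\mathbb E[U_af_\Theta]=nZ(\Theta)^n\sum_{|G|\le D}B_GM(\Theta)^G=nZ(\Theta)^nb(\Theta)+O(\|\Theta\|^{D+1}).$$

Comparing Taylor coefficients proves (2) for all monomials of degree at most $D$ in the Gram entries represented in $\mathbb S$. The omitted diagonal entries equal $n$ and do not involve the noise. Hence (2) holds for all the stated $f$.

*Step 3: the norm.* Fix a degree sequence $(k_j)$ with sum $2m$. The number of pairings of its $2m$ half-edges that produce a given $G$ is $\prod_jk_j!/(G!\,2^{\#\text{loops}})$. There are at most $(2m)^m$ pairings in all. Therefore

$$\sum_{G\text{ with degrees }(k_j)}\frac{\prod_jk_j!}{G!}\le(4m)^m.$$

Put $s_m=\lfloor(m-1)/2\rfloor$. By Lemma B.4, the number of degree sequences that contribute is at most

$$4^m\sum_{s\le s_m}\binom ds\le4^m\Big(\frac{Kn}m\Big)^{s_m}\Big(1+\frac m{Kn}\Big)^d\le(4eK)^m\Big(\frac nm\Big)^{s_m}.$$

Combine these bounds with Lemma B.3 and $(n)_m\ge(n/e)^m$ to bound $\|U_{a,m}\|_{L^2}$. Then apply (F2) to the spaces spanned by $u_j^{(i)}$ and $(u_j^{(i)})^2-1$, with $k=2m$ and norm ratio at most $CK^3$. We obtain

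$$\|U_{a,m}\|_{L^4}^2\le n^2\,\Xi^m\,(m/n)^{m-s_m},\qquad \Xi=(2K)^C.$$

For $m=2$ the right side is $4\Xi^2$. For $m\ge3$ we have $m-s_m\ge2+(m-3)/2$. If $D\le n/(16\Xi^2)$, the right side is then at most $64m^2\Xi^34^{-m}$. Summing the square roots gives $\|U_a\|_{L^4}\le C\Xi^{3/2}$. A sufficiently large $C_0$ completes the proof. ∎

### B.4 Proof of Theorem 4.1

Fix $\xi>0$, and let $\hat w$ be the polynomial given by Proposition 3.2.

*Step 1: regular laws.* In this step the laws may depend on $d$, and $\tau,\sigma$ may be sequences with positive limits. Suppose that each moment is bounded uniformly in $d$, that the laws and dimensions meet the hypotheses of Proposition 4.2 with $(2K)^{C_0}=O(d^{1/4})$, and that $\deg\hat w\le D/2$, where $D=\lfloor n/(2K)^{C_0}\rfloor$.

Let $\rho=\lambda w-\sigma X^\top(\epsilon_i)_{i\le n}$. If $f$ is a polynomial in $S$, then $\partial f/\partial w_a=\sigma^{-1}\sum_ix_{ia}\,\partial f/\partial\epsilon_i$. Gaussian integration by parts in $w_a$ gives

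$$\mathbb E[f\rho_a]=\frac\sigma{\sqrt d}\,\mathbb E\sum_iz_{ia}\Big(\frac{\partial f}{\partial\epsilon_i}-\epsilon_if\Big).$$

For fixed $w$, the matrix $S$ is a linear function of the Gram matrix in Proposition 4.2. So if $\deg f\le D$, then $\mathbb E[f(\rho-\tilde U)]=0$, where $\tilde U=\sigma d^{-1/2}(U_a)_{a\le d}$. The $L^4$ norm of $\|\tilde U\|$ is $O(d^{1/4})$.

Fix a real polynomial $p$, and put $R=p(X^\top X)$ and $W=R(\rho-\tilde U)$. For large $d$, the entries of $R\hat w$ have degree at most $D$. Thus $\mathbb E\langle\hat w,W\rangle=0$, and

$$\mathbb E\|w-\hat w\|^2\ge2\,\mathbb E\langle w-\hat w,W\rangle-\mathbb E\|W\|^2=2\,\mathbb E\langle w,W\rangle-\mathbb E\|W\|^2.$$

By (F1) and Hölder's inequality, $\mathbb E\|R\tilde U\|^2=o(d)$. Moreover,

$$\mathbb E[\rho w^\top\mid X]=\xi I,\qquad\mathbb E[\rho\rho^\top\mid X]=\xi(X^\top X+\lambda I).$$

Using (F1) again,

$$\liminf\frac1d\,\mathbb E\|w-\hat w\|^2\ge\xi\int\big\{2p(s/\gamma)-(s/\gamma+\lambda)\,p(s/\gamma)^2\big\}\,d\mu_\gamma(s).$$

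The law $\mu_\gamma$ has compact support. Letting $p(x)$ approach $1/(x+\lambda)$ uniformly on the relevant interval makes the right side tend to $\mathcal R_{\rm ridge}(\xi)$.

*Step 2: sub-Gaussian laws.* Take $K$ to be a large constant. Then $D$ is proportional to $d$, and Step 1 applies whenever $L_d\le\log_3d-C$.

*Step 3: general laws.* Let $K=d^{\delta/(4C_0)}$. Let $\mathcal E$ be the event that all $|z_{ia}|$ and $|\epsilon_i|$ with $i\le n$ are at most $K/2$. Since all moments are finite, $\mathbb P(\mathcal E)\to1$.

Given $\mathcal E$, the entries remain independent and symmetric, and their moments converge to the original ones. Let $s_z,s_\epsilon\to1$ be their standard deviations. For large $d$, the standardized entries are bounded by $K$ and are $K$-regular, and the squared noise is not constant. The conditional model is therefore of the type in Step 1, with task vector $s_zw$ and noise scale $s_\epsilon\sigma$. Rescaling preserves the degree of $\hat w$, which is at most $d^{1-\delta}\le D/2$. Since

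$$\mathbb E\|w-\hat w\|^2\ge\mathbb P(\mathcal E)\,\mathbb E\big[\|w-\hat w\|^2\mid\mathcal E\big],$$

the conditional claim follows. The averaged claim follows from Fatou's lemma applied to nearly optimal transformers. ∎

## C Proofs for Section 5

Let $F=\sqrt dX$, with rows $z_i$ and i.i.d. columns $c_1,\dots,c_d\in\mathbb R^n$. Let $c$ denote a generic column, and let $e_i$ be the standard basis of $\mathbb R^n$.

Fix a polynomial $g(y,\xi)$ that is odd in $y$. Constants $C$ may depend on $g$, on $\tau$, and on the laws of $z,\epsilon,\xi$. They do not depend on $d$, on $\gamma\ge2$, or on the parameters $r,\delta$ below. We choose $r$ small, then $\delta\le r$ small, then $\gamma$ large, and finally take $d$ large.

### C.1 Two consequences of non-Gaussianity

**Lemma C.1.** *There is a finite linear combination $\eta$ of functions $\sin(t\,\cdot)$ such that*

$$\mathbb E[z\eta(z)]=1,\qquad\mathbb E\eta'(z)=0,\qquad\beta:=\mathbb E[z^2\eta'(z)]\le0.$$

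*Proof.* Call the three linear functionals $\ell_1,\ell_2,\ell_3$. If $\ell_1$ is not in the span of $\ell_2$ and $\ell_3$, we can arrange $\ell_1=1$ and $\ell_2=\ell_3=0$.

Otherwise $\ell_1=p\ell_2+q\ell_3$. Differentiating in $t$ at zero shows that the moments $m_j=\mathbb Ez^j$ satisfy

$$m_{2j+2}=(2j+1)(p\,m_{2j}+q\,m_{2j+2})\qquad(j\ge0).$$

In particular $p+q=1$. If $q=0$, these are the Gaussian moments, which is excluded. If $q>0$, then $m_{2j}\le m_{2j+2}$ gives $1\ge(2j+1)\min(q,1)$ for all $j$, which is impossible. So every such representation has $q<0$, and $\ell_1$ is not a multiple of $\ell_2$. Choose $\eta$ with $\ell_1=1$ and $\ell_2=0$. Then $\ell_3=1/q<0$. ∎

Write $\varphi(t)=\mathbb E\cos(tz)$.

**Lemma C.2.** *For each $r\in(0,1)$ there are $t,\theta\in(0,1/2)$, independent of $n$, with the following property. If $|\|v\|-1|\le\theta$ and $|\mathbb E\cos(t\langle v,c\rangle)-\varphi(t)|\le\theta$, then $v$ is within distance $r$ of some $\p e_i$ or $-e_i$.*

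*Proof.* Since $z$ is not Gaussian, $\log\varphi(t)=-t^2/2+\alpha t^k+O(t^{k+2})$ for some even $k\ge4$ and some $\alpha\ne0$. For a unit vector $v$,

$$\log\mathbb E\cos(t\langle v,c\rangle)-\log\varphi(t)=\alpha t^k\Big(\sum_jv_j^k-1\Big)+O(t^{k+2}),$$

uniformly in $n$. If $v$ is at distance at least $r/2$ from every signed basis vector, then $\sum_jv_j^k\le1-r^2/8$. For a small fixed $t$, the two expectations then differ by at least a positive constant. The map $v\mapsto\mathbb E\cos(t\langle v,c\rangle)$ is $t$-Lipschitz, so a small $\theta\le r/2$ also covers vectors that are not of unit length. ∎

### C.2 Locating the demonstrations

Apply $\eta$ entrywise. For $u,\zeta\in\mathbb R^d$ and $v\in\mathbb R^n$, define

$$\Psi(u)=u-X^\top X\eta(u),\qquad v(u)=\frac1dF\eta(u),\qquad\Phi_\zeta(v)=\frac1d\sum_{a=1}^dc_a\,\eta(\langle v,c_a\rangle+\zeta_a).$$

Solutions of $\Psi(u)=\zeta$ correspond bijectively to fixed points of $\Phi_\zeta$, through $v=v(u)$ and $u=F^\top v+\zeta$. At corresponding points, $\det\nabla\Psi(u)=\det(I-\nabla\Phi_\zeta(v))$. Define the deterministic sets

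$$\mathcal U=\Big\{u:\ \Big|\frac{\|u\|}{\sqrt d}-1\Big|<\frac\theta2,\ \ \Big|\frac1d\sum_a\cos(tu_a)-\varphi(t)\Big|<\frac\theta2\Big\},\qquad\mathcal B=\{\zeta:\|\zeta\|\le2\delta\sqrt d\}.$$

Let $\Omega$ be the event that the following hold.

- **(a)** $\|FF^\top/d-I\|\le\delta$.
- **(b)** $|d^{-1}\sum_a\cos(t\langle v,c_a\rangle)-\mathbb E\cos(t\langle v,c\rangle)|\le\delta$ for all $\|v\|\le2$.
- **(c)** $\|\Phi_0(e_i)-e_i\|\le\delta$ and $\|\nabla\Phi_0(e_i)-\beta e_ie_i^\top\|\le\delta$ for all $i$.
- **(d)** Every submatrix of $F$ with at most $16rd$ columns has squared norm at most $\sqrt r\,d$.

The event $\Omega$ is invariant under permutations and sign changes of the rows. For large $\gamma$,

$$\mathbb P(\Omega^c)\le e^{-c_0d},\qquad\text{with }c_0=c_0(r,\delta)>0\text{ independent of }\gamma. \tag{7}$$

To see this, note that by Lemma C.1 the quantities in (c) are centered at their means. Once test vectors are fixed, (a)–(c) concern averages of $d$ independent sub-exponential variables. Apply Bernstein's inequality and a union bound over nets of size $e^{O_\delta(n)}$. For (b), condition (a) supplies the Lipschitz bound needed to pass from the net to the ball. For (d), use (F3) and a union bound over the $e^{O(r\log(1/r)d)}$ column sets, with $r$ small.

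**Lemma C.3.** *On $\Omega$, for each $\zeta\in\mathcal B$ and each $i$, the following hold.*

1. *On the ball of radius $r$ around $e_i$, we have $I-\nabla\Phi_\zeta\succeq\frac12I$. The map $\Phi_\zeta$ has a unique fixed point $v_i(\zeta)$ in that ball, and $\|v_i(\zeta)-e_i\|\le C\delta$. The same is true if one summand is deleted from $\Phi_\zeta$.*
2. *The solutions of $\Psi(u)=\zeta$ in $\mathcal U$ correspond exactly to the $2n$ fixed points $v_i(\zeta)$ and $-v_i(-\zeta)$. At each of them $\det\nabla\Psi>0$.*

*Proof.* Let $\|v-e_i\|\le r$ and $u=F^\top v+\zeta$. Then $\|u-z_i\|\le4r\sqrt d$, so at most $16rd$ coordinates of $u-z_i$ exceed $\sqrt r$ in modulus. We have $\nabla\Phi_\zeta(v)=d^{-1}F\,\mathrm{diag}(\eta'(u))F^\top$. Use (d) on the exceptional coordinates, and (a) with the boundedness of $\eta''$ on the others. Together with (c), this gives

$$\|\nabla\Phi_\zeta(v)-\beta e_ie_i^\top\|\le\delta+C\sqrt r.$$

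By (a) and (c), also $\|\Phi_\zeta(e_i)-e_i\|\le C\delta$. Deleting one summand changes the first quantity by at most $C\sqrt r$ and the second by at most $C/\sqrt d$.

Choose $r$ so that the first quantity is at most $1/2$ in both cases. Since $\beta\le0$ and $\nabla\Phi_\zeta$ is symmetric, we get $I-\nabla\Phi_\zeta\succeq\frac12I$. Moreover,

$$v\mapsto v-(I-\beta e_ie_i^\top)^{-1}(v-\Phi_\zeta(v))$$

is $\frac12$-Lipschitz on the ball and moves its center by at most $C\delta$. The contraction principle proves item 1. Since $\eta$ is odd, the fixed point near $-e_i$ is $-v_i(-\zeta)$.

For item 2, let $u=F^\top v+\zeta$ with $\|v\|\le2$. By (a) and (b), the two statistics defining $\mathcal U$ are within $C\delta$ of $\|v\|$ and $\mathbb E\cos(t\langle v,c\rangle)$, respectively. If $\delta$ is small compared with $\theta$, the listed fixed points therefore give points of $\mathcal U$. Conversely, a solution in $\mathcal U$ has $\|v\|\le2$ by (a). Lemma C.2 places $v$ within $r$ of a signed basis vector, and item 1 identifies it. Item 1 also gives the sign of the determinant. ∎

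### C.3 Risk of an idealized estimator

Let $\zeta_1,\dots,\zeta_n$ be independent $\mathcal N(0,\delta^2I_d)$ vectors. Let $\Omega'$ be the event that $\Omega$ holds and that every $\zeta_i\in\mathcal B$. Its complement has exponentially small probability. Write $v_i=v_i(\zeta_i)$ and

$$\tilde w=\mathbf 1_{\Omega'}\,X^\top\sum_{i=1}^nv_i\,g(v_i^\top y,\xi).$$

**Lemma C.4.** *For large $d$,*

$$\frac1d\,\mathbb E\|\tilde w-w\|^2\le\tau^2-\frac nd\Big\{\mathbb E\big[2\tau^2\partial_yg(Y,\xi)-g(Y,\xi)^2\big]-C\delta-\frac{Cn}d\Big\}.$$

*Proof.* Condition on $\xi$ and suppress it from $g$. All bounds are uniform in $\xi$. On $\Omega$, given $F$, every fixed $L^q$ norm of $h^\top y$ is at most $C_q\|h\|$ for $h\in\mathbb R^n$. The $v_i$ are independent of $w$ and of the noise.

*Step 1: first and second moments.* We have $\|v_i-e_i\|\le C\delta$ and $|\|x_i\|-1|\le\delta$. Gaussian integration by parts in $w$ gives

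$$\mathbb E\langle\tilde w,w\rangle=\tau^2\sum_i\mathbb E\big[\mathbf 1_{\Omega'}\|X^\top v_i\|^2g'(v_i^\top y)\big]=n\{\tau^2\mathbb Eg'(Y)+O(\delta)\}.$$

By (a) and exchangeability of the rows,

$$\mathbb E\|\tilde w\|^2\le(1+\delta)\big\{n\,\mathbb Eg(Y)^2+Cn\delta+n^2|\mathbb Ef_1f_2|\big\},$$

where

$$f_1=\mathbf 1_{\Omega'}\langle v_1,v_2\rangle,\qquad f_2=\mathbf 1_{\Omega'}\,\mathbb E_{w,\epsilon}\big[g(v_1^\top y)g(v_2^\top y)\big].$$

Change the signs of row 2 of $F$ and of $\zeta_2$. If $E$ is the matrix that flips coordinate 2, then $(v_1,v_2)$ becomes $(Ev_1,-Ev_2)$, and the conditional law of $y$ becomes that of $Ey$. Both $f_1$ and $f_2$ change sign, so both are centered. It remains to show that their variances are at most $C/d$.

*Step 2: removing one column.* We apply (F4) to the independent blocks $(c_a,\zeta_{1a},\dots,\zeta_{na})$. Let $\Omega_a'\supseteq\Omega'$ be the event that some value of block $a$ makes $\Omega'$ hold. It does not depend on that block.

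On $\Omega_a'$, Lemma C.3 gives a fixed point $v_i^{(a)}$ of the map $\Phi_i^{(a)}$ obtained by deleting summand $a$ from $\Phi_{\zeta_i}$. Define $f_1^{(a)}$ and $f_2^{(a)}$ using $\Omega_a'$, the vectors $v_i^{(a)}$, and $y^{(a)}=y-c_aw_a/\sqrt d$. All these functions are bounded by $C$, so the complement of $\Omega'$ contributes negligibly to (F4).

On $\Omega'$ we have $v_i-\Phi_i^{(a)}(v_i)=\kappa_ic_a/d$ with $|\kappa_i|\le C$. Put

$$A_i=I-\nabla\Phi_i^{(a)}(v_i^{(a)}),\qquad q_i=A_i^{-1}c_a/d.$$

The matrix $A_i$ does not depend on block $a$, and $\|A_i^{-1}\|\le2$. Also $\|q_i\|\le C/\sqrt d$. Expand $\Phi_i^{(a)}$ to second order at the point $v_i^{(a)}+\kappa_iq_i$, and use that $\mathrm{id}-\Phi_i^{(a)}$ shrinks distances by a factor of at most two. This gives

$$v_i=v_i^{(a)}+\kappa_iq_i+\Delta_i,\qquad\|\Delta_i\|^2\le\frac Cd\sum_{b\ne a}\langle c_b,q_i\rangle^4.$$

On $\Omega_a'$ we have $\|c_b\|^2\le2d$ for $b\neq a$. Integrating over $c_a$ gives $\mathbb E_{c_a}\langle c_b,q_i\rangle^4\le C/d^2$. Hence $\mathbb E[\mathbf 1_{\Omega'}\|\Delta_i\|^2]\le C/d^2$.

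*Step 3: the variances.* Let $h(v_1,v_2)$ be a function that does not depend on block $a$, with first and second derivatives bounded by $C$ on the two balls. On $\Omega'$,

$$|h(v_1,v_2)-h(v_1^{(a)},v_2^{(a)})|\le C\sum_{i=1,2}\Big(\big|\langle\nabla_ih(v_1^{(a)},v_2^{(a)}),q_i\rangle\big|+\|q_i\|^2+\|\Delta_i\|\Big).$$

Each term has $L^2$ norm at most $C/d$ on $\Omega'$. For the first term this follows from the independence of $c_a$. The bound applies to $h=\langle v_1,v_2\rangle$ and to $h=\mathbb E_{w,\epsilon}[g(v_1^\top y^{(a)})g(v_2^\top y^{(a)})]$.

It remains to replace $y$ by $y^{(a)}$ in $f_2$. Since $w_a$ is centered, a second-order expansion in $w_a$ bounds the change by $Cd^{-1}\sum_{i=1,2}\langle v_i,c_a\rangle^2$. We have $\|v_i-v_i^{(a)}\|\le C/\sqrt d$, so $|\langle v_i,c_a\rangle|\le|\langle v_i^{(a)},c_a\rangle|+C$. This has a bounded fourth moment, so the change again has $L^2$ norm at most $C/d$.

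Summing over the $d$ blocks gives $\mathrm{Var}(f_1),\mathrm{Var}(f_2)\le C/d$. Thus $|\mathbb Ef_1f_2|\le C/d$, and Step 1 gives the lemma. ∎

The noise level can be estimated by $\hat\xi=\|y\|^2/n-\tau^2$, which is linear in $S$. Moment inequalities for Gaussian quadratic forms and for independent sums give

$$\|\hat\xi-\xi\|_{L^q}=O(d^{-1/2})\qquad\text{for every fixed }q. \tag{8}$$

Let $\tilde w'$ be $\tilde w$ with $\hat\xi$ in place of $\xi$ inside $g$. Expanding $g$ in its second argument gives $\tilde w'-\tilde w=\sum_j(\hat\xi^j-\xi^j)\tilde w^{(j)}$. The preceding proof shows that $\mathbb E\|\tilde w^{(j)}\|^2=O(d)$, and the fourth moments are polynomial in $d$. By (8), the event $|\hat\xi^j-\xi^j|>d^{-1/4}$ has probability smaller than every power of $d$. Splitting on this event gives

$$\mathbb E\|\tilde w'-\tilde w\|^2=o(d). \tag{9}$$

### C.4 Proof of Theorem 5.1

*Step 1: choice of $g$.* Let $s(Y,\xi)=\mathbb E[N\mid Y,\xi]/\tau$. This is minus the log-derivative of the conditional density of $Y$. It is odd in $Y$, and $\mathbb Es^2=\mathbb E\,\mathcal I(\xi)$. Gaussian integration by parts gives

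$$\mathbb E[2\tau^2\partial_yg-g^2]=\tau^4\,\mathbb E\,\mathcal I(\xi)-\mathbb E(g-\tau^2s)^2.$$

The pair $(Y,\xi)$ has exponential moments, so polynomials are dense in its $L^2$ space. By symmetry we may take the approximating polynomial to be odd in $Y$. Choose $g$ so that the left side exceeds $\tau^4J$. For small $\delta$ and large $\gamma$, Lemma C.4 and (9) give

$$\limsup d^{-1}\mathbb E\|\tilde w'-w\|^2\le\tau^2-\tau^4J/\gamma. \tag{10}$$

*Step 2: a function of the Gram matrix.* Let $\phi_\delta$ be the density of $\mathcal N(0,\delta^2I_d)$. Define

$$H(u)=X^\top v(u)\,g\big(v(u)^\top y,\hat\xi\big),\qquad \bar w=\frac12\int_{\mathcal U}\det\nabla\Psi(u)\,\phi_\delta(\Psi(u))\,H(u)\,du.$$

We have $X^\top v(u)=d^{-1/2}X^\top X\eta(u)$ and $v(u)^\top y=d^{-1/2}\eta(u)^\top X^\top y$. So for fixed $u$, the vector $\Psi(u)$ is affine in $S$, the vector $H(u)$ is a polynomial of bounded degree in $S$, and the determinant is a polynomial of degree at most $d$.

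On $\Omega$, consider the part of the integral where $\Psi(u)\in\mathcal B$. By Lemma C.3, the change-of-variables formula, and the oddness of $g$, it equals

$$\int_{\mathcal B}\phi_\delta(\zeta)\sum_{i=1}^nX^\top v_i(\zeta)\,g\big(v_i(\zeta)^\top y,\hat\xi\big)\,d\zeta .$$

This is $\mathbb E_{\zeta_1,\dots,\zeta_n}\tilde w'$ multiplied by the deterministic factor $\mathbb P(\zeta_1\in\mathcal B)^{1-n}$, which tends to one.

We next bound the rest of the integral. The matrix $X^\top X$ has rank at most $n$, so $|\det\nabla\Psi|\le(1+C\|X\|^2)^n$. By (F3),

$$\Gamma:=\sup_{u}|\det\nabla\Psi(u)|\,\|H(u)\|\qquad\text{satisfies}\qquad\|\Gamma\|_{L^4}\le C^nd^C .$$

Take an $n$-dimensional subspace containing the rows of $X$. The vectors $\Psi(u)$ and $u$ have the same component orthogonal to it. Integrate the Gaussian density over that component, and use $\|u\|\le2\sqrt d$ for the other component. For every $X$ and every $\delta'>0$ this gives

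$$\int_{\mathcal U}\phi_{\delta'}(\Psi(u))\,du\le(2\pi\delta'^2)^{-n/2}\,\mathrm{vol}\{x\in\mathbb R^n:\|x\|\le2\sqrt d\}\le\Big(\frac{C\sqrt{d/n}}{\delta'}\Big)^n.$$

Outside $\mathcal B$ we have $\phi_\delta\le2^de^{-3d/2}\phi_{2\delta}\le e^{-d/2}\phi_{2\delta}$. By (7) and Hölder's inequality, the contribution of $\Omega^c$ and that of $\{\Psi(u)\notin\mathcal B\}$ together have $L^2$ norm at most

$$d^C\Big(\frac{C\sqrt{d/n}}{\delta}\Big)^n\big(e^{-c_0d/4}+e^{-d/2}\big).$$

This tends to zero when $\gamma$ is large, because $c_0$ does not depend on $\gamma$ and $\gamma^{-1}\log(C\sqrt\gamma/\delta)\to0$. By Jensen's inequality, (10) therefore holds with $\bar w$ in place of $\tilde w'$.

*Step 3: a polynomial of degree $O(d)$.* From here on, constants may also depend on $\delta$ and $\gamma$.

For each $\kappa>0$ there are $t_0<1$ and real polynomials $p_k$ of degree at most $k$ such that

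$$|\cos x-p_k(x)|\le e^{\kappa|x|}\,\frac{t_0^k}{1-t_0}\qquad(x\in\mathbb R). \tag{11}$$

Indeed, $\psi(t)=\frac{2\kappa}\pi\log\frac{1+t}{1-t}$ maps the unit disc into the strip $|\mathrm{Im}|<\kappa$. It satisfies $\psi(0)=0$ and $\psi(t_0)=1$ for some $t_0\in(0,1)$. The $j$th Taylor coefficient of $t\mapsto e^{ix\psi(t)}$ is a polynomial in $x$ of degree at most $j$, and Cauchy's estimate bounds it by $e^{\kappa|x|}$. Truncating the series at $t=t_0$ and taking real parts proves (11).

Now write

$$\phi_\delta(\Psi(u))=(2\pi\delta^2)^{-d/2}\,\mathbb E_\omega\cos\langle\omega,\Psi(u)\rangle,\qquad\omega\sim\mathcal N(0,\delta^{-2}I_d).$$

Fix $A>0$, and choose $R$ with $\mathbb P(\|\omega\|>R\sqrt d)\le e^{-Ad}$. For $\|\omega\|\le R\sqrt d$ and $u\in\mathcal U$, the variable $x=\langle\omega,\Psi(u)\rangle$ is affine in $S$ and satisfies $|x|\le CR(d+\|F\|^2)$. By (F3), a small constant $\kappa$ gives $\mathbb Ee^{4\kappa|x|}\le e^{Cd}$. By (11), some $k=O(d)$ then gives $\|\cos x-p_k(x)\|_{L^4}\le e^{-Ad}$, uniformly in $u$ and $\omega$.

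In the definition of $\bar w$, restrict $\omega$ to the ball of radius $R\sqrt d$ and replace the cosine by $p_k$. The result $\hat w(S)$ is a polynomial of degree $O(d)$. Its $L^2$ distance from $\bar w$ is at most

$$(2\pi\delta^2)^{-d/2}\,\mathrm{vol}(\mathcal U)\,\|\Gamma\|_{L^4}\,e^{-Ad}\le e^{(C'-A)d},$$

where $C'$ does not depend on $A$. Take $A>C'$. Then $\hat w$ satisfies the bound in (10), and Proposition 3.2 implements it with depth $\log_3d+O(1)$ and width $e^{O(d\log d)}$. ∎

*Proof of (3).* Let $s_1,\dots,s_n$ be the eigenvalues of $XX^\top$. Their average has expectation one. The conditional excess risk of ridge is

$$\tau^2-\frac{\tau^2}d\,\mathbb E\sum_{j=1}^n\frac{s_j}{s_j+\lambda}\ \ge\ \tau^2-\frac nd\cdot\frac{\tau^2}{1+\lambda},$$

by concavity. Letting $d\to\infty$ gives (3). ∎

## D Proofs for Section 6

*Proof of Proposition 6.1.* Choose a polynomial $p(x,\xi)$ that is uniformly close to $1/(x+\xi/\tau^2)$ when $\gamma x$ lies in the support of $\mu_\gamma$ and $\xi$ lies in its compact range. Put $\hat w=p(X^\top X,\hat\xi)X^\top y$. This has bounded degree in $S$, so Proposition 3.2 implements it at bounded depth.

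The bound (8) holds here as well. Together with (F1), it shows that replacing $\hat\xi$ by $\xi$ changes the risk by $o(1)$. Given $X$ and $\xi$, the ridge error is orthogonal to every linear function of $y$. After the replacement, the risk therefore exceeds that of ridge by

$$\frac{\tau^2}d\,\mathbb E\operatorname{Tr}\Big[\big\{p(X^\top X,\xi)-(X^\top X+\lambda I)^{-1}\big\}^2X^\top X(X^\top X+\lambda I)\Big].$$

By (F1), the limit of this quantity can be made arbitrarily small. ∎

*Proof of Corollary 6.2.* The first statement combines Theorem 4.1 and Proposition 6.1. For the second, $\epsilon$ is not Gaussian, so we can choose $J$ with

$$\mathbb E\frac1{\tau^2+\xi}<J<\mathbb E\,\mathcal I(\xi).$$

Theorem 5.1 and (3) give the claim with $\Delta=\tau^4\{J-\mathbb E(\tau^2+\xi)^{-1}\}/\gamma$. ∎

*Proof of Remark 6.3.* Take $g$ from Step 1 of Appendix C.4. Gaussian integration by parts gives

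$$n^{-1}\mathbb E\langle X^\top g(y),w\rangle\to\tau^2\,\mathbb Eg'(Y).$$

Also $\|X^\top g(y)\|^2\le\|X\|^2\|g(y)\|^2$. The norm $\|X\|$ converges to $1+\gamma^{-1/2}$ (Bai & Silverstein, 2010), and its moments are bounded by (F3). The limiting excess risk is therefore at most

$$\tau^2-\gamma^{-1}\big\{2\tau^2\,\mathbb Eg'(Y)-(1+\gamma^{-1/2})^2\,\mathbb Eg(Y)^2\big\},$$

which is below $\tau^2-\tau^4J/\gamma$ for large $\gamma$. The depth requirement for linear attention follows from Theorem 4.1 and (3). ∎
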